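# Exact Minimax Exponents for Sparse Transition Matrix Estimation with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable vector autoregression can amplify its noise enormously before damping it. When entries are missing, existing error bounds pay for this through system gains that can be exponential in the number of nonzero coefficients. We determine how much of this price is necessary. Suppose the $p\times p$ transition matrix is stable, has $k\le p$ nonzero entries and has spectral norm at most $a$, and that each observation is lost with probability $\delta$. For standard Gaussian innovations and a trajectory of length $n\ge \mathrm{poly}(k)\log p$, the minimax squared Frobenius error is
$$\frac{k^{\gamma}\log p+k^{2\gamma-2}}{n},\qquad \gamma=\max\Big\{1,\frac{2\log a}{\log(1/\delta)}\Big\},$$
up to powers of $\log k$. We also obtain the rate for every $k\le p^2$. The lower bound comes from graphs that hide amplified noise at both ends of an edge. The matching upper bound rests on a new fractional moment inequality for Gaussian conditioning on random coordinates.

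## 1 Introduction

Let $w_0=0$ and let a $p$-dimensional process evolve as
$$w_{t+1}=B_0w_t+\epsilon_t,\qquad t=0,\dots,n-1, \tag{1}$$
with independent innovations $\epsilon_t\sim\mathcal N(0,I)$. Each entry of $w_1,\dots,w_n$ is missing with probability $\delta\in(0,1)$, independently of everything else. We wish to estimate $B_0$, knowing that it lies in
$$\mathcal B=\{B\in\mathbb R^{p\times p}:\ \|B\|_0\le k,\ \ \|B\|\le a,\ \ \rho(B)<1\}.$$
Here $\|B\|_0$ counts nonzero entries, $\|B\|$ is the spectral norm, $\rho(B)$ is the spectral radius, and $a\ge1$.

Jalali and Willett [1] study a corrected LASSO for this problem, and they stress that stability should be assumed in place of $\|B_0\|<1$. For fixed $a,\delta$ and large $n$, the bound in their main theorem reads
$$\|\widehat B-B_0\|_F\le C\,(\vartheta_1^2+k\vartheta_2^2)\sqrt{\frac{k\log p}{n}}. \tag{2}$$
The gains $\vartheta_1$ and $\vartheta_2$ are the maxima over $|z|=1$ of the spectral norm and of the largest column norm of $(I-B_0z)^{-1}$. For a chain of $k$ edges of weight $a$, both are at least $a^k$. Thus (2) leaves open whether the worst-case cost of missing data is constant, polynomial or exponential in $k$.

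We show that it is polynomial and find its exact degree. Section 2 states the result and Section 3 compares it with (2). Section 4 proves the lower bound. Section 5 contains the matrix inequalities behind the upper bound, and Section 6 turns them into an estimator. Two supporting proofs are in the Appendix.

### 1.1 Prior Art and Remaining Questions

The estimator in [1] adapts the correction of Loh and Wainwright [2]. Covariance-based estimators are studied in [3]. Dalle and De Castro [4] prove upper and lower bounds for row-sparse matrices whose spectral norm is bounded below one. Ruwanpathirana, Tyagi and Wang [5] treat stable matrices in general convex sets, with an error factor $(\sum_t\|B_0^t\|)^3$. These results do not determine the risk on $\mathcal B$. With complete observations, Tsiamis and Pappas [6] show that non-explosive systems of bounded norm are polynomially learnable under isotropic noise, and can be exponentially hard under degenerate noise. Our noise is isotropic, and the difficulty comes from the missing entries.

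The filtering literature treats a known matrix of fixed size. For a scalar system with coefficient $a$, the mean squared filtering error becomes unbounded at $\delta a^2=1$ [7], and the mean absolute error does so at $\delta a=1$ [8]. Power-law tails of the error covariance are studied in [9]. We need bounds that are uniform over matrices and have the sharp power of the dimension.

Several of our tools are borrowed. Two-point lower bounds that vary the covariance of incomplete data appear in [10]. Our estimator is a one-step correction. It combines the mixture argument of Yang and Barron [11] with augmented inverse probability weighting [12]. The functional in Section 5 resembles the variational formulas for vector-valued Schatten norms [13], and its gradient is a weighted operator geometric mean [14]. To our knowledge, its contraction under random conditioning is new, as are the exponents in Theorem 1.

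### 1.2 Notation and Matrix Inequalities

Throughout, $k\le p^2$ and $m=\min\{k,p\}$. Constants $c,C>0$ depend only on $a$ and $\delta$, and $m$ is assumed larger than such a constant. The symbol $\Lambda$ stands for a factor $(\log m)^C$. All three may change from line to line.

We write $A'$ for the transpose, $\|A\|_\infty$ for the largest absolute entry, $\lambda_i(A)$ for the $i$-th largest eigenvalue, and $\odot$ for the entrywise product. Our graphs have an edge from $j$ to $i$ when $B_{ij}\ne0$. The squared Hellinger distance is $H^2(Q,\widetilde Q)=\int(\sqrt{dQ}-\sqrt{d\widetilde Q})^2$, and it is at most $\mathrm{KL}(Q\|\widetilde Q)$.

For $0<s<1$ and $X,Y\succeq0$, we use the following classical facts [15, 16].

- **(F1)** If $X\preceq Y$, then $X^s\preceq Y^s$.
- **(F2)** The map $X\mapsto\operatorname{tr}X^s$ is concave, and $\operatorname{tr}(X+Y)^s\le\operatorname{tr}X^s+\operatorname{tr}Y^s$.
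- **(F3)** $\operatorname{tr}(X^sY^s)\le\operatorname{tr}(X^{1/2}YX^{1/2})^s$.
- **(F4)** For random $X\succ0$, we have $\mathbb E\log X\preceq\log\mathbb EX$.

Powers are always taken before traces.

## 2 Main Results

Define
$$\gamma=\max\Big\{1,\frac{2\log a}{\log(1/\delta)}\Big\},\qquad 
\mathcal R=k\Big(\frac{m^2}{k}\Big)^{\gamma-1}\log p+m^{2\gamma-2}.$$

**Theorem 1 (main result).** *Fix $a\ge1$ and $\delta\in(0,1)$. There are constants $C$ and $m_0$ such that the following hold whenever $m\ge m_0$.*

*(i) For every $n\ge1$ and every estimator $\widehat B$, there is a nilpotent $B_0\in\mathcal B$ for which, with probability at least $1/4$,*
$$\|\widehat B-B_0\|_F^2\ \ge\ (\log m)^{-C}\min\{1,\mathcal R/n\}.$$

*(ii) If $n\ge m^C\log p$, there is an estimator such that for every $B_0\in\mathcal B$, with probability at least $9/10$,*
$$\|\widehat B-B_0\|_F^2\ \le\ (\log m)^{C}\,\mathcal R/n .$$

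Neither the error nor the required length in (ii) involves the gains or the stability margin.

## 3 Remarks on the Rate

### 3.1 Three Regimes

Up to powers of $\log m$, the minimax squared error multiplied by $n$ is as follows.

| Missing probability | Sparse, $k\le p$ | Dense, $k=p^2$ |
|---|---|---|
| $\delta\le a^{-2}$ | $k\log p$ | $p^2$ |
| $a^{-2}<\delta\le a^{-1}$ | $k^\gamma\log p$ | $p^2$ |
| $\delta>a^{-1}$ | $k^\gamma\log p+k^{2\gamma-2}$ | $p^{2\gamma-2}$ |

The constructions explain the two terms. With $k$ edges one can create noise of variance about $k^{\gamma-1}$ that the past observations do not reveal. Placing it at the center of a star obscures about $k$ coefficients, which costs $k\cdot k^{\gamma-1}$. Placing it at both ends of a connection obscures one parameter twice, which costs $(k^{\gamma-1})^2$. The second power overtakes the first at $\delta a=1$. For dense matrices this is the only transition in the exponent.

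### 3.2 The Power of the Gains

Theorem 1(ii) replaces the possibly exponential factor in (2) by a polynomial. Even so, the exponent $2$ on the gains is the smallest one that can be valid for all $a$.

**Corollary 2.** *Fix $\delta\in(0,1)$, $\beta\ge0$ and $\eta\in(0,2]$, and choose $a$ so that $\gamma>2(\beta+1)/\eta$. Let $C'$ be any constant, let $k=p$ be large enough, and let $n\ge k^{2\gamma}$. Then every estimator violates*
$$\|\widehat B-B_0\|_F\le C'k^\beta\,\vartheta_1^{\,2-\eta}\sqrt{\log p/n}$$
*with probability at least $1/4$ for some $B_0\in\mathcal B$.*

Since $\vartheta_2\le\vartheta_1$, the same holds for any monomial in the two gains of total degree below two. The proof is at the end of Section 4.

### 3.3 Scope

The lower bound applies to every model containing (1), including that of [1]. The upper bound shows that it is sharp for standard Gaussian innovations. Our estimator knows $a$, $\delta$ and $k$, and it is not computationally efficient. We do not optimize the constants, the logarithmic factors, or the polynomial in the condition on $n$.

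## 4 Lower Bounds from Chains and Stars

### 4.1 Bundles and Slices

Our graphs are layered. Each node $i$ has a level in $\{1,\dots,L+2\}$, and every edge raises the level by one. The matrices are therefore nilpotent. Unused nodes are isolated.

The *slice* with index $u$ consists of the entries $(w_t)_i$ with $t-\mathrm{level}(i)=u$. Different slices are independent. Each of the $n$ slices with $u\ge0$, continued past time $n$ if necessary, is a copy of the solution of
$$\xi=B\xi+\epsilon,\qquad\epsilon\sim\mathcal N(0,I). \tag{3}$$
The other slices, at most $L+1$ of them, satisfy the same equations with the lowest levels set to zero.

For two matrices $B,A$ with the same levels, a fully observed slice has divergence $\frac12\mathbb E_B\|(B-A)\xi\|^2$. In both constructions below, $B-A$ acts only on variables that are standard normal or zero, so this is at most $\frac12\|B-A\|_F^2$. The laws of the data therefore satisfy
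$$\mathrm{KL}(\mathbb P_B\|\mathbb P_A)\le n\,\mathrm{KL}_{\rm slice}+\tfrac12(L+1)\|B-A\|_F^2, \tag{4}$$
where $\mathrm{KL}_{\rm slice}$ is the divergence for one partially observed copy of (3).

A *bundle* consists of $M$ disjoint chains, each with $L$ nodes and edges of weight $a$. Its *output* $S$ is $M^{-1/2}$ times the sum of the last nodes. The output is not itself a node. In (3), each chain contributes to $S$ an independent centered Gaussian term of variance
$$V=M^{-1}\sum_{j=0}^{L-1}a^{2j}.$$
A chain is *hidden* if all its nodes are missing. Put $\ell=\lceil(2\gamma/\delta)\log m\rceil$.

**Lemma 3.** *Suppose $\gamma>1$ and $2\ell/\delta\le N\le m$. There is a bundle with at most $N$ nodes such that*
$$L\le C\log m,\qquad a^{2L}\le m^\gamma,\qquad V\ge N^{\gamma-1}/\Lambda,$$
*and it has a hidden chain with probability at least $1-m^{-2\gamma}$.*

*Proof.* Let $L\ge1$ be the largest integer with $L\lceil\ell\delta^{-L}\rceil\le N$, and let $M=\lceil\ell\delta^{-L}\rceil$. Then $\delta^{-L}\le m$. Since $a^2=\delta^{-\gamma}$, the first two bounds follow. Maximality of $L$ gives $\delta^{-L}\ge cN/\log^2m$, so
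$$V\ge\frac{a^{2L-2}}M\ge\frac{\delta^{-L(\gamma-1)}}{2a^2\ell}\ge\frac{N^{\gamma-1}}\Lambda .$$
The probability that no chain is hidden is $(1-\delta^L)^M\le e^{-\ell}\le m^{-2\gamma}$. ∎

### 4.2 Hiding One End of Many Edges

Let $r=\lceil k/(8m)\rceil$ and $N=m/(4r)$. Since $m\le k\le m^2$, we have $r\le m/4$ and $N\ge m^2/(4k)$. Take $r$ bundles from Lemma 3, a vector $z$ of $\lfloor p/2\rfloor$ parentless nodes at level $L$, and $r$ nodes
$$y_i=\tfrac12S_i+(\Theta z)_i+\epsilon_{y_i}.$$
If $\gamma=1$ or $N<2\ell/\delta$, omit the bundles and set $L=1$.

We next choose a family of matrices $\Theta$. Put $k'=\lfloor k/200\rfloor$ and $q=\lfloor8p/m\rfloor$. The $r\lfloor p/2\rfloor$ positions of $\Theta$ contain $k'$ disjoint groups of size $q$. Set one position in each group to $\varepsilon/\sqrt{k'}$, where $\varepsilon\le1/2$, and all other positions to zero.

At most $2^{k'}q^{k'/2}$ such matrices differ from a given one in fewer than $k'/2$ groups. Greedy selection therefore gives a family $\mathcal C$ with pairwise Frobenius distances at least $\varepsilon$ and
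$$\log|\mathcal C|\ge\tfrac{k'}2\log(q/4)\ge c\,k\log p/\log m .$$

These graphs use at most $p$ nodes and $m/4+k'\le k$ edges. The chain edges form a block of norm at most $a$. The rows of $y$ use different columns and form a block of norm at most $1$. So all the matrices lie in $\mathcal B$.

Now compare $\Theta$ with $0$. Given the missingness pattern, choose one hidden chain in each bundle that has one, and reveal all other nodes. This can only increase the divergence. The revealed chains and $z$ have the same law under both hypotheses. Given them, the $y_i$ are independent Gaussians whose means differ by $(\Theta z)_i$. The variance of $y_i$ is $1+V/4$ if its bundle has a hidden chain, and is $1$ otherwise. Hence
$$\mathrm{KL}_{\rm slice}\le\tfrac12\varepsilon^2\big(4/V+m^{-2\gamma}\big)\le\varepsilon^2\Lambda\,(k/m^2)^{\gamma-1}.$$
Without bundles, $\mathrm{KL}_{\rm slice}\le\varepsilon^2/2$, and the last bound still holds because $N^{\gamma-1}\le\Lambda$.

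With this value of $\Lambda$, choose
$$\varepsilon^2=\min\Big\{\frac14,\ \frac{(m^2/k)^{\gamma-1}\log|\mathcal C|}{8\Lambda n}\Big\}.$$
Since $L+1\le C\log m$, inequality (4) bounds every divergence by $\frac14\log|\mathcal C|$. By Fano's inequality [17], any test of $\Theta$ errs with average probability at least $\frac34-\log2/\log|\mathcal C|\ge\frac12$. So every estimator has error at least $\varepsilon/2$ with probability at least $1/2$ for some $\Theta$. This gives the first term of $\mathcal R$.

### 4.3 Hiding Both Ends

We may assume $\gamma>1$, since otherwise the first term dominates. Take $\ell+1$ bundles with $N=m/(4\ell^2)$. Denote their outputs by $S_0$ and $S=(S_1,\dots,S_\ell)'$, and shift bundle $0$ up by one level. Let $v=\ell^{-1/2}(1,\dots,1)'$. For $0<\theta\le1/2$, define $B_\pm$ by adding nodes $x\in\mathbb R^\ell$ and $y\in\mathbb R$ with
$$x=(I-vv')S+\epsilon_x,\qquad y=\pm\theta\,v'x+\tfrac12S_0+\epsilon_y .$$

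For large $m$, this uses at most $m$ nodes and $m$ edges. The chain rows, the rows of $x$ and the row of $y$ use disjoint columns, so $B_\pm\in\mathcal B$. Moreover,
$$\|B_+-B_-\|_F=2\theta,\qquad v'x=v'\epsilon_x\sim\mathcal N(0,1).$$

With probability at least $1-(\ell+2)m^{-2\gamma}$, every bundle has a hidden chain and some coordinate of $x$ is missing. On this event, reveal everything except one hidden chain per bundle and one missing coordinate of $x$. Let $O$ be the remaining $\ell-1$ coordinates of $x$.

Subtract the contributions of the revealed chains, which do not depend on the sign. What remains of $(x_O,y)$ is centered Gaussian, with
$$\operatorname{Cov}(x_O)=I+V(I-v_Ov_O')\succeq\frac V\ell I,\qquad
\operatorname{Var}(y)=1+\theta^2+\frac V4,\qquad
\operatorname{Cov}(x_O,y)=\pm\theta v_O .$$
The inequality uses $\|v_O\|^2=1-1/\ell$.

After whitening the two marginals, the hypotheses differ only in the sign of one correlation $\chi$, where $\chi^2\le4\ell\theta^2/V^2\le1/2$. Their divergence is $2\chi^2/(1-\chi^2)$. Outside the event we use the full-observation bound $2\theta^2$. Therefore
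$$\mathrm{KL}_{\rm slice}\le\theta^2\big(16\ell/V^2+2(\ell+2)m^{-2\gamma}\big)\le\theta^2\Lambda\,m^{2-2\gamma}.$$

By (4), a choice $\theta^2=\Lambda^{-1}\min\{1,m^{2\gamma-2}/n\}$ makes the total divergence at most $1/2$. Pinsker's inequality then bounds the total variation by $1/2$. So every estimator has error at least $\theta$ with probability at least $1/4$ under one of the two signs. Together with Section 4.2, this proves Theorem 1(i). ∎

*Proof of Corollary 2.* The matrices $B_\pm$ satisfy $\vartheta_1\le\sum_{j\le L+1}a^j\le Ck^{\gamma/2}$. The proposed bound is therefore at most a constant times $k^{\beta+\gamma-\eta\gamma/2}\sqrt{\log k/n}$. For large $k$, this is below $\theta\ge k^{\gamma-1}/(\Lambda\sqrt n)$. ∎

## 5 Fractional Moments of Conditional Covariances

To match the lower bound, we must show that no system hides much more variance than a bundle. In this section $0<s<1$, and random matrices take finitely many values. For a random $d\times d$ matrix $P\succeq0$, define
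$$F(P)=\max_{W\succeq0,\ \operatorname{tr}W=1}\ \mathbb E\operatorname{tr}(W^{1/2}PW^{1/2})^s,$$
where $W$ is deterministic. For any deterministic, possibly rectangular, matrix $A$,
$$F(I_d)=d^{1-s},\qquad F(P+\widetilde P)\le F(P)+F(\widetilde P),\qquad F(APA')\le\|A\|^{2s}F(P). \tag{5}$$
The first two statements follow from (F2). For the third, the nonzero eigenvalues of $W^{1/2}APA'W^{1/2}$ are those of $P^{1/2}A'WAP^{1/2}$, and $\operatorname{tr}A'WA\le\|A\|^2$.

**Lemma 4.** *Let $P\succ0$ be random. Let $O$ contain each coordinate independently with probability $\nu>0$, independently of $P$. Let $P^+$ be the conditional covariance of $x\sim\mathcal N(0,P)$ given $x_O$. Then*
$$F(P^+)\le(1-\nu)F(P),\qquad F(\operatorname{diag}P^+)\le\nu^{-1}F(P).$$

*Proof.* Write $\phi_Y(W)=\operatorname{tr}(Y^{1/2}WY^{1/2})^s$, and let $W_*$ maximize $\mathbb E\phi_P$. If $W_*$ were singular, monotonicity of eigenvalues would give
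$$\mathbb E\phi_P\big((1-t)W_*+tI/d\big)\ge(1-t)^sF(P)+(t/d)^s\,\mathbb E\lambda_d(P)^s .$$
This exceeds $F(P)$ for small $t>0$. Hence $W_*\succ0$.

For $Y\succeq0$, factor $Y=UU'$ with $U$ of full column rank, and put
$$X(Y)=U(U'W_*U)^{s-1}U'=W_*^{-1/2}\big(W_*^{1/2}YW_*^{1/2}\big)^sW_*^{-1/2},$$
with $X(0)=0$. The first formula shows that $X(Y)$ has the same range as $Y$, that $\nabla\phi_Y(W_*)=sX(Y)$, and that $\langle X(Y),W_*\rangle=\phi_Y(W_*)$. The second formula and (F1) show that $X$ is monotone.

Optimality of $W_*$ makes $\mathbb EX(P)$ a multiple of the identity. Pairing with $W_*$ identifies the multiple:
$$\mathbb EX(P)=F(P)\,I .$$
Let $\Pi$ project onto the coordinates outside $O$. We have $P^+\preceq P$, and the range of $P^+$ lies in that of $\Pi$. So
$$X(P^+)=\Pi X(P^+)\Pi\preceq\Pi X(P)\Pi .$$
By independence, $\mathbb EX(P^+)\preceq(1-\nu)F(P)I$. For any feasible $W$, concavity gives
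$$\phi_{P^+}(W)\le\big\langle X(P^+),\,sW+(1-s)W_*\big\rangle .$$
Taking expectations proves the first claim.

For the second claim, continuity lets us take $W\succ0$. Let $V_i=\operatorname{Var}(x_i\mid x_{O\setminus\{i\}})$. Then $P^+_{ii}\le V_i$, and $V_i$ is independent of the event $i\in O$. Since $\operatorname{tr}Y^s\le\sum_iY_{ii}^s$ for $Y\succeq0$,
$$\mathbb E\phi_{\operatorname{diag}P^+}(W)\le\mathbb E\sum_i(W_{ii}V_i)^s=\nu^{-1}\,\mathbb E\sum_{i\in O}(W_{ii}V_i)^s .$$
Put $Y=(\operatorname{diag}W)^{1/2}P(\operatorname{diag}W)^{1/2}$. For $i\in O$, convexity of $t^{-s}$ gives
$$(W_{ii}V_i)^s=\big([(Y_{OO})^{-1}]_{ii}\big)^{-s}\le[(Y_{OO})^s]_{ii}.$$
By interlacing, the sum over $O$ is at most $\operatorname{tr}Y^s$, whose mean is at most $F(P)$. ∎

For a system with matrix $A$, let $P_t$ be the covariance of $w_t$ given the observations before time $t$. It depends only on the earlier missingness pattern, and $P_{t+1}=AP_t^+A'+I$.

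**Proposition 5.** *Let $A$ be $d\times d$ with $\|A\|\le a$, let $P_1\succ0$ be deterministic, and suppose $\varrho=\delta a^{2s}<1$. Then*
$$F(P_t)\le d^{1-s}\Big(\varrho^{\,t-1}\|P_1\|^s+\frac1{1-\varrho}\Big),\qquad \mathbb E\|P_t\|^s\le d^sF(P_t).$$

*Proof.* Lemma 4 and (5) give $F(P_{t+1})\le\varrho F(P_t)+d^{1-s}$ and $F(P_1)\le d^{1-s}\|P_1\|^s$. For the second bound, take $W=I/d$. ∎

Taking $W$ of rank one and $s$ just below $1/\gamma$ shows that the median prediction variance in any fixed direction is at most $d^{\gamma-1}$, up to logarithms. A bundle attains this power. The next lemma also limits how many pairs of directions can be obscured at once.

**Lemma 6.** *Let $G_1,G_2\succ0$ be random, with arbitrary dependence and possibly different sizes. Put $\mathcal I=\mathbb E[G_1^{-1}\otimes G_2^{-1}]$. Then*
$$\lambda_i(\mathcal I^{-1})\le\big(F(G_1)F(G_2)\big)^{1/s}\,i^{\,1-1/s}.$$

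*Proof.* Let $Y_l=\mathbb EG_l^s$. Two uses of (F4) give
$$-\log\mathcal I\preceq\mathbb E\log G_1\otimes I+I\otimes\mathbb E\log G_2\preceq s^{-1}\log(Y_1\otimes Y_2).$$
Hence $\lambda_i(\mathcal I^{-1})^s\le\lambda_i(Y_1\otimes Y_2)$. With $u=1/(1-s)$, the right side is at most $i^{-1/u}\prod_l(\operatorname{tr}Y_l^u)^{1/u}$. For $W=Y_l^u/\operatorname{tr}Y_l^u$, (F3) gives
$$(\operatorname{tr}Y_l^u)^{1/u}=\mathbb E\operatorname{tr}(W^sG_l^s)\le F(G_l).\qquad∎$$

## 6 Estimation Error for a One-Step Estimator

From now on, set
$$s=\frac1\gamma\Big(1-\frac1{\log m}\Big),\qquad T=3+\Big\lceil\frac{2\log^2m}{\log(1/\delta)}\Big\rceil .$$
Then $\varrho=\delta a^{2s}\le\delta^{1/\log m}$, and
$$(1-\varrho)^{-1}\le C\log m,\qquad\varrho^{\,T-3}\le m^{-2},\qquad m^{1/s}\le Cm^\gamma. \tag{6}$$
We cut the trajectory into $n_1=\lfloor n/T\rfloor$ blocks of length $T$. For each block, we choose a pilot matrix from earlier data and correct it using the block.

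For $A\in\mathcal B$, let $J_A$ be the set of indices of its nonzero rows and columns, so $|J_A|\le2m$. Under $A$, all other coordinates are independent white noise. We can therefore apply Section 5 on any set $J\supseteq J_A$, with $d=|J|$.

### 6.1 The Pilot

We first reduce to a finite class. As in [6], we bound powers through the Schur form. For the active block of $B\in\mathcal B$, the diagonal part has norm at most $1$ and the strictly triangular part has norm at most $a+1$. Any product containing $2m$ strictly triangular factors vanishes. So for $t\le n$,
$$\|B^t\|\le\sum_{j<2m}\binom tj(a+1)^j\le(Cn)^{2m}.$$
The divergence between complete trajectories is therefore
$$\tfrac12\sum_t\mathbb E_B\|(B-A)w_t\|^2\le n^2(Cn)^{4m}\|B-A\|_F^2 .$$
For each support of size $k$, take a Frobenius net of radius $(Cn)^{-2m-2}$ among the matrices of $\mathcal B$ supported there. The union $\mathcal B_*\subset\mathcal B$ satisfies
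$$\log|\mathcal B_*|\le K:=Cm^3\log(np).$$
Every $B_0$ is within $n^{-1/2}$ of a member of $\mathcal B_*$ whose data law is within $0.01$ in total variation. It thus suffices to prove Theorem 1(ii) for $B_0\in\mathcal B_*$ with probability $0.95$.

Let $Q_b^A$ be the law under $A$ of the observations in block $b$, given all earlier observations. Let $\overline Q_b$ be the same conditional law under the uniform mixture over $\mathcal B_*$. Call $A$ *admissible* if its prediction covariance $P$ at the start of the block satisfies $\|P\|^s\le m^2$.

We *use* block $b$ if some admissible $A\in\mathcal B_*$ has
$$H^2(Q_b^A,\overline Q_b)\le400K/n_1 .$$
In that case, the pilot $A_b$ is the first such matrix in a fixed order. These choices depend only on earlier observations.

Put $h_b^*=H^2(Q_b^{B_0},\overline Q_b)$. Put $h_b=H^2(Q_b^{A_b},Q_b^{B_0})$ for used blocks and $h_b=0$ otherwise, so that $h_b\le800K/n_1+2h_b^*$. The divergence from the true law to the mixture is at most $K$. By the chain rule, $\mathbb E\sum_bh_b^*\le K$.

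By Proposition 5, $B_0$ is inadmissible at a given block with probability at most $C\log m/m\le1/400$. Markov's inequality now shows that, with probability at least $0.98$, we have $\sum_bh_b^*\le100K$ and $B_0$ is inadmissible in at most $n_1/4$ blocks. On this event, the number $n_2$ of used blocks satisfies
$$n_2\ge n_1/2,\qquad\text{and}\qquad\sum_bh_b\le1000K. \tag{7}$$
We also have $\mathbb E\sum_bh_b\le1000K$.

### 6.2 The Correction

Fix a used block, number its times $1,\dots,T$, and write $A=A_b$. The expectations $\mathbb E_A$ and $\mathbb E_{B_0}$ are conditional on the earlier observations. Stack $x=(w_{T-2},w_{T-1},w_T)\in\mathbb R^{3p}$.

Define $\nu$ by $(1-\nu)^3=\delta$. The observation indicators of $x$ have the law of the entrywise maximum of three independent Bernoulli$(\nu)$ vectors $\pi^0,\pi^1,\pi^2$. We generate these vectors from their conditional law given the actual indicators.

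Let $\omega$ consist of $\pi^0$ and the indicators at times $1,\dots,T-3$. Under $A$, let $\widehat x$ be the conditional mean of $x$ given the entries revealed by $\omega$. Let $D$ be the diagonal part of the corresponding conditional covariance. For $l=1,2$, define
$$R_1=[\,0\ \ {-A}\ \ I\,],\qquad R_2=[\,{-A}\ \ I\ \ 0\,],\qquad\sigma^2=(1-\nu)/\nu,$$
$$U_l=R_l\big(\widehat x+\nu^{-1}\pi^l\odot(x-\widehat x)\big),\qquad G_l=I+\sigma^2R_lDR_l' .$$
The vectors $U_l$ can be computed from the data. Given the full trajectory and $\omega$, they are independent with means $R_lx$.

Define a positive definite operator on $p\times p$ matrices by $\mathcal I(Y)=\mathbb E_\omega[G_1^{-1}YG_2^{-1}]$, and put
$$Z=\mathcal I^{-1}\big(G_1^{-1}U_1U_2'G_2^{-1}\big),\qquad v_{ij}=\langle E_{ij},\mathcal I^{-1}E_{ij}\rangle,$$
where $E_{ij}$ is a matrix unit. Let $\overline Z$ be $Z$ with its entries clipped to $[-\tau,\tau]$, where $\tau\ge2a$.

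**Proposition 7.** *There is a fixed factor $\Lambda_0=(\log m)^C$ such that the following hold in every used block, with $v_*=\Lambda_0(m^2/k)^{\gamma-1}$.*

*(a) There is a set $\mathcal H_b$ of at most $4m^2$ entries, determined by the earlier observations, such that $\sum_{(i,j)\in\mathcal H_b}v_{ij}\le\Lambda_0\mathcal R$ and $v_{ij}\le v_*$ outside $\mathcal H_b$.*

*(b) $\mathbb E_{B_0}\overline Z_{ij}^{\,2}\le6v_{ij}+2\tau^2h_b$.*

*(c) $\|A_b+\mathbb E_{B_0}\overline Z-B_0\|_\infty\le m^C(\tau h_b+\tau^{-3})$.*

The proof is in Appendix B.

### 6.3 Proof of Theorem 1(ii)

Take $\tau=(n/\log p)^{1/4}$. Since $\log(np)\le C\log p\,\log\tau$, we have
$$K/n_1\le m^C\tau^{-4}\log\tau. \tag{8}$$
The condition on $n$ lets us assume that $\tau$ exceeds any required fixed power of $m$.

Let $\widetilde B$ be the average of $A_b+\overline Z_b$ over the used blocks, or zero if none is used. Write
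$$n_2(\widetilde B-B_0)=\mathcal M_1+\mathcal M_2+\mathcal D .$$
Here $\mathcal D$ is the sum of the conditional biases. The martingale $\mathcal M_1$ sums the conditionally centered entries of $\overline Z_b$ inside $\mathcal H_b$, and $\mathcal M_2$ sums those outside.

*The bias.* On the event (7), Proposition 7(c) and (8) give
$$\|\mathcal D\|_\infty/n_2\le m^C\tau^{-3}\log\tau\le\tau^{-2}.$$

*The entries of large variance.* Orthogonality of martingale increments, Proposition 7(a,b) and (8) give
$$\mathbb E\|\mathcal M_1\|_F^2\le6n_1\Lambda_0\mathcal R+8000m^2\tau^2K\le7n_1\Lambda_0\mathcal R .$$
So $\|\mathcal M_1\|_F^2\le700n_1\Lambda_0\mathcal R$ with probability at least $0.99$.

*The other entries.* Each entry of $\mathcal M_2$ has increments bounded by $2\tau$. On (7), its total conditional variance is at most $6n_1v_*+2000\tau^2K\le\bar v:=7n_1v_*$. By Freedman's inequality [18], the probability that this variance is at most $\bar v$ while the entry exceeds $u$ in absolute value is at most
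$$2\exp\Big(-\frac{u^2}{2\bar v+4\tau u/3}\Big).$$
Take $u=3\sqrt{\bar v\log p}$. Then $4\tau u/3\le\bar v$, because $16\tau^2\log p=16n\tau^{-2}\le\bar v$. A union bound shows that, on (7), $\|\mathcal M_2\|_\infty\le u$ except with probability $2/p\le0.01$.

Put $\lambda=2u/n_1+\tau^{-2}$. With probability at least $0.96$, we have shown that
$$\widetilde B=B_0+\mathcal E_1+\mathcal E_2,\qquad\|\mathcal E_1\|_F^2\le\Lambda\mathcal R/n,\qquad\|\mathcal E_2\|_\infty\le\lambda .$$
Let $\widehat B$ be the entrywise soft thresholding of $\widetilde B$ at level $\lambda$. This map is 1-Lipschitz in Frobenius norm. Applied to $B_0+\mathcal E_2$, it gives zero off the support of $B_0$ and an error of at most $2\lambda$ on each entry of the support. Thus
$$\|\widehat B-B_0\|_F\le\|\mathcal E_1\|_F+2\lambda\sqrt k .$$
Finally, $kv_*\log p\le\Lambda_0\mathcal R$ implies $k\lambda^2\le\Lambda\mathcal R/n$. ∎

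## 7 Conclusions

For stable transition matrices of bounded spectral norm, we have found the minimax cost of missing entries at every sparsity level, up to logarithmic factors. The cost is a power of the effective dimension, and its degree depends on $a$ and $\delta$ only through $\gamma$. Bundles of chains attain this power, and Lemma 4 shows that no other system is substantially worse. It remains open whether a polynomial-time estimator attains the same rate, and whether the upper bound holds as soon as $n$ exceeds $\mathcal R$ by logarithmic factors.

## Appendix A: From Observed Laws to Complete Laws

**Lemma 8.** *Let $Q,\widetilde Q$ be nondegenerate Gaussian laws on $\mathbb R^d$, and let $0<\alpha\le1\le V$. Let $O$ contain each coordinate independently with probability $1-\delta$. Suppose that $\operatorname{Cov}_Q\succeq\alpha I$ and that, with probability at least $1/2$, $\max_i\operatorname{Var}_Q(x_i\mid x_O)\le V$. For a large absolute constant $C_0$, put*
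$$h=\mathbb E_OH^2(Q_O,\widetilde Q_O),\qquad\varepsilon^2=\frac{C_0d^4V^2h}{\alpha^2(1-\delta)^2}.$$
*If $\varepsilon\le1/2$, then $\mathrm{KL}(\widetilde Q\|Q)\le\varepsilon^2$. Moreover, $\mathbb E_{\widetilde Q}f^2\le2\,\mathbb E_Qf^2$ for every affine $f$ with $\mathbb E_Qf=0$.*

*Proof.* The set $O\cup\{i,j\}$ has the law of $O$ conditioned on an event of probability at least $(1-\delta)^2$. Summing over $i,j$, we find a realization of $O$ that satisfies the variance bound and has
$$H^2\big(Q_{O\cup\{i,j\}},\widetilde Q_{O\cup\{i,j\}}\big)\le h':=2d^2h/(1-\delta)^2\qquad\text{for all }i,j.$$

Make an affine change of variables from $x$ to $z$, defined using $Q$. Center and whiten $x_O$. For $i\notin O$, let $z_i$ be the residual $x_i-\mathbb E_Q[x_i\mid x_O]$ divided by its standard deviation. The conditional covariance of the unobserved coordinates is at least $\alpha I$. So under $Q$, the vector $z$ is centered, has unit variances, and has covariance at least $(\alpha/V)I$.

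Each $z_i$ and each $z_i+z_j$ is a function of $x_{O\cup\{i,j\}}$. Its two laws are therefore within $h'$ in $H^2$. In one dimension,
$$H^2\big(\mathcal N(0,1),\mathcal N(\mu,t^2)\big)=2-2\sqrt{\frac{2t}{1+t^2}}\,\exp\Big(-\frac{\mu^2}{4(1+t^2)}\Big).$$
When this is below an absolute constant, $|\mu|+|t^2-1|$ is at most an absolute constant times $H$. By polarization, the entries of the mean and covariance of $z$ differ by $O(\sqrt{h'})$ between the two laws.

Now whiten $z$ under $Q$. Its mean $\mu$ and covariance $\Sigma$ under $\widetilde Q$ satisfy
$$\|\mu\|^2+\|\Sigma-I\|_F^2\le O\big(d^2V^2h'/\alpha^2\big)\le\varepsilon^2 .$$
The first claim follows from the Gaussian divergence formula and the bound $t-1-\log t\le(t-1)^2$ for $|t-1|\le1/2$. The second follows from $\Sigma+\mu\mu'\preceq2I$. ∎

## Appendix B: Proof of Proposition 7

**Part (a).** Let $J\supseteq J_A$ with $|J|\le5m$. Both $G_l$ are block diagonal with respect to $J$ and its complement. Thus $\mathcal I$ preserves the matrices supported on $J\times J$. We restrict all objects to $J$.

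Under $A$, the covariance of $x$ given the observations through time $T-3$ is
$$\Psi\operatorname{diag}(P_{T-2},I,I)\Psi',\qquad\Psi=\begin{bmatrix}I&0&0\\A&I&0\\A^2&A&I\end{bmatrix}.$$
Admissibility, Proposition 5 and (6) give $F(P_{T-2})\le Cm^{1-s}\log m$. By (5) and the second part of Lemma 4, the same bound holds for $F(D)$, $F(G_1)$ and $F(G_2)$, with a larger $C$. Lemma 6, together with (6) and $1/s\ge\gamma$, yields
$$\lambda_i\big(\mathcal I^{-1}|_{J\times J}\big)\le\Lambda\,(m^2/i)^{\gamma-1}. \tag{9}$$

Suppose first that $\gamma\le2$. Let $\mathcal H_b$ index the $k$ largest values $v_{ij}$. Add their row and column indices to $J_A$ to form $J$, so that $|J|\le4m$. A sum of $k$ diagonal entries of a symmetric matrix is at most the sum of its $k$ largest eigenvalues. Using $i^{1-\gamma}\le k^{2-\gamma}/i$ for $i\le k$, we get
$$\sum_{\mathcal H_b}v_{ij}\le\Lambda\sum_{i\le k}(m^2/i)^{\gamma-1}\le\Lambda\,k\,(m^2/k)^{\gamma-1}.$$
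Every remaining $v_{ij}$ is at most the average of these $k$ values.

Suppose now that $\gamma>2$. If $p\le k$, let $\mathcal H_b$ contain all entries. Otherwise, let $\mathcal H_b=J_A\times J_A$. In both cases, summing (9) gives $\sum_{\mathcal H_b}v_{ij}\le\Lambda m^{2\gamma-2}$.

Entries outside $\mathcal H_b$ occur only when $m=k$. Consider one with $j\notin J_A$; the case $i\notin J_A$ is symmetric. The operator $\mathcal I$ preserves the matrices supported on $(J_A\cup\{i\})\times\{j\}$. On $\{j\}$, the matrix $G_2$ is a scalar in $[1,1/\nu]$. Lemma 6 gives
$$v_{ij}\le(Cm^{1-s}\log m)^{1/s}\le\Lambda m^{\gamma-1}=\Lambda(m^2/k)^{\gamma-1}.$$

**Part (b).** Put $e=x-\widehat x$, $\zeta^l=\pi^l/\nu-\mathbf 1$ and $g_l=R_lx$, so that
$$U_l=g_l+R_l(\zeta^l\odot e).$$
Under $A$ and given $\omega$, the vector $(g_1,g_2,e)$ is centered Gaussian, and $g_1,g_2$ are independent standard normal vectors. The entries of $\zeta^1,\zeta^2$ are centered with variance $\sigma^2$. They are independent of each other and of this Gaussian vector.

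For a matrix $Y$ depending on $\omega$, expand
$$U_1'YU_2=g_1'Yg_2+\sum_q\zeta^1_qe_q(R_1'Yg_2)_q+\sum_r\zeta^2_re_r(R_2'Y'g_1)_r+\sum_{q,r}\zeta^1_q\zeta^2_r(R_1'YR_2)_{qr}\,e_qe_r .$$
All the summands are orthogonal given $\omega$. The first has second moment $\|Y\|_F^2$. For the others, use $\mathbb E[f^2g^2]\le3\,\mathbb Ef^2\,\mathbb Eg^2$, which holds for centered jointly Gaussian $f,g$. This gives
$$\mathbb E_A\big[(U_1'YU_2)^2\mid\omega\big]\le3\langle Y,G_1YG_2\rangle .$$

Take $Y=G_1^{-1}Y_0G_2^{-1}$ with $Y_0=\mathcal I^{-1}E_{ij}$. Then $U_1'YU_2=Z_{ij}$, and averaging over $\omega$ gives
$$\mathbb E_AZ_{ij}^2\le3\langle\mathcal IY_0,Y_0\rangle=3v_{ij}.$$
Any two densities satisfy $\tilde q\le2q+2(\sqrt{\tilde q}-\sqrt q)^2$. Apply this to $Q_b^{B_0}$ and $Q_b^A$, and integrate $\overline Z_{ij}^{\,2}\le\tau^2$. The auxiliary randomization is the same under both laws, so (b) follows.

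**Part (c).** Put $\Delta=B_0-A$. Averaging over $\pi^1$ and $\pi^2$ shows that
$$\mathbb E_{B_0}[U_1U_2'\mid\omega]=\mathbb E_{B_0}[g_1g_2'],$$
and the right side does not depend on $\omega$. Under $B_0$, we have $g_1=\epsilon_{T-1}+\Delta w_{T-1}$ and $g_2=\epsilon_{T-2}+\Delta w_{T-2}$. The definition of $\mathcal I$ therefore gives the exact identity
$$\mathbb E_{B_0}Z=\Delta+\mathbb E_{B_0}\big[\Delta w_{T-1}(\Delta w_{T-2})'\big]. \tag{10}$$

Fix $i,j$ and restrict to $J=J_A\cup J_{B_0}\cup\{i,j\}$. The other coordinates are independent white noise under both matrices, so they do not affect $h_b$. Let $Q$ and $\widetilde Q$ be the conditional laws of the complete block on $J$ under $A$ and $B_0$.

We check the hypotheses of Lemma 8. The map from the block to its initial state and innovations has norm at most $1+a$, and $P_1\succeq I$. Hence $\operatorname{Cov}_Q\succeq(1+a)^{-2}I$. By admissibility and Proposition 5, $\sum_{t\le T}\mathbb E\|P_t\|^s\le CTm^3$. So with probability at least $1/2$, all conditional variances given the observed entries are at most $m^C$. Lemma 8 thus applies with $\varepsilon^2\le m^Ch_b$.

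If $\varepsilon>1/2$, then $h_b\ge m^{-C}$. In this case (c) follows from the trivial bound $|\mathbb E_{B_0}\overline Z_{ij}-\Delta_{ij}|\le2\tau$.

Suppose that $\varepsilon\le1/2$. By the chain rule, the $(i,j)$ entry of the last term in (10) has absolute value at most
$$\tfrac12\mathbb E_{B_0}\big(\|\Delta w_{T-1}\|^2+\|\Delta w_{T-2}\|^2\big)\le\mathrm{KL}(\widetilde Q\|Q)\le m^Ch_b .$$

It remains to bound the effect of clipping. By (9), $\|Y_0\|_F\le m^C$, so
$$|Z_{ij}|\le m^C\,\|G_1^{-1}U_1\|\,\|G_2^{-1}U_2\|,$$
with all vectors restricted to $J$. Write
$$G_l^{-1}U_l=G_l^{-1}g_l+\big(G_l^{-1}R_lD^{1/2}\big)\big(\zeta^l\odot D^{-1/2}e\big),$$
omitting the coordinates revealed by $\pi^0$, on which $D$ and $e$ vanish. We have $\|G_l^{-1}R_lD^{1/2}\|\le1/\sigma$ and $\|\zeta^l\|_\infty\le1/\nu$.

Given all the indicators, $G_l^{-1}U_l$ is therefore an affine function of the block that is centered under $Q$, with mean squared norm at most $Cm$. By Lemma 8, its mean squared norm under $\widetilde Q$ is at most $2Cm$. Gaussian moment bounds now give $\mathbb E_{B_0}Z_{ij}^4\le m^C$. Clipping changes the mean by at most $\mathbb E_{B_0}Z_{ij}^4/\tau^3\le m^C\tau^{-3}$, which proves (c). ∎
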